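\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[paper=a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\pow}{pow}

\title{Confirmatory Adaptive Tests of Overall Survival\\ After Recruitment Has Closed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidt and Danzer (2025) constructed two-stage tests on overall survival (OS) whose design may be changed in the light of progression-free survival (PFS). They require a Markovian illness-death model and a prefixed continuous adaptation rule based on short-term data. Methods that admit all interim data either draw their additional power from newly recruited patients or give up part of the significance level.

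We construct a test that allows an arbitrary disease process, arbitrary undisclosed rules based on all interim data, any fixed number of interim analyses, and closed recruitment. It exhausts the level asymptotically and equals the planned log-rank test if the plan is kept. For one interim analysis we determine the power envelope of all valid tests that keep the planned test in this way, and attain it.

After recruitment has closed, longer follow-up strictly increases power in every time-homogeneous Markovian multi-state model. In a semi-Markovian illness-death model it can be of no value to any valid test. This obstruction disappears for prefixed threshold rules, for which we give a second test that dominates the planned log-rank test without any model for the disease process.
\end{abstract}

\noindent{\bf KEY WORDS:} Adaptive design; Conditional error; Illness-death model; Log-rank test; Power envelope

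\section{Introduction}

Confirmatory adaptive designs permit data-dependent changes to a running trial at a controlled type one error rate \citep{BK94,PH95,MS01}. Their classical versions for survival endpoints use the independent increments of the log-rank statistic \citep{SM01,W06}. \citet{BP04} observed that this argument fails if the decision also uses information, such as progression, that predicts the deaths of patients still at risk.

Patient-wise separation \citep{JSJ11,IS12} admits all interim data. As \citet{M16} showed, it ignores deaths among the early patients that occur after a prefixed date. If recruitment has closed, every patient is an early patient, and longer follow-up adds nothing. \citet{M16} recover these deaths by a worst-case increase of the critical value, which costs power even when the plan is kept.

A second line of work models the disease process. \citet{D23} test the joint distribution of PFS and OS in Markov models. \citet{SD25} test equality of the marginal OS curves, which leaves the effect on PFS as a nuisance parameter. Their main result is a two-stage test of asymptotic level $\alpha$ in a Markovian illness-death model. The adaptation rule must be a prefixed continuous function of an OS statistic and a PFS estimate, both restricted to a short initial period of in-study time. Because this function does not depend on the sample size, the PFS estimate enters the limit only through its true value. Threshold rules, such as the one in their own example, are not covered by their proof.

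We study the same null hypothesis for a randomized trial and obtain four results.
\begin{itemize}
\item[(i)] There is a test of exact asymptotic level $\alpha$ without the Markov assumption, for any number of interim analyses and any rule based on all interim data (Theorem~\ref{t:level}).
\item[(ii)] Under contiguous proportional hazards, an extension of the trial is worth an explicit shift $\gamma G$ of the planned statistic. No valid test achieves more, and a single test achieves this shift throughout any compact class of laws (Theorem~\ref{t:power}). Recruitment need not continue.
\item[(iii)] With closed recruitment, $G>0$ in every time-homogeneous Markov model, while $G=0$ in a simple semi-Markov model (Theorem~\ref{t:closed}).
\item[(iv)] A prefixed threshold rule permits a gain even when $G=0$ (Theorem~\ref{t:rule}).
\end{itemize}
Our designs choose from a finite menu of plans, each extending an initial plan. The shortest option under consideration can always serve as that plan.

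Several ideas are borrowed. Matching conditional errors for all values of a nuisance parameter is the approach of \citet{GBB11}. For immediate outcomes, the optimal form of our first test reduces to the weighted statistic of \citet{CHW99} and \citet{LW99}. Adding mean-zero terms to a log-rank statistic is familiar from \citet{LT08}. Local power bounds for adaptive experiments were developed by \citet{HP23} and \citet{A23}. \citet{CA23} study conditional inference in batched experiments, for unrestricted and for polyhedral rules. Our second test combines polyhedral conditioning \citep{FST14,CA23} with the device of \citet{IS12} of evaluating a conditional error given statistics observed after the interim analysis.

Section~\ref{s:notation} fixes notation. Sections~\ref{s:test} and~\ref{s:closed} treat undisclosed rules, and Section~\ref{s:rule} treats prefixed rules. All proofs are in the Appendices.

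\section{General Aspects and Notation}\label{s:notation}

The trial draws on $n$ potential patients with independent and identically distributed data $W_i=(R_i,x_i,X_i)$. Here $R\ge0$ is the arrival time, and $x\in\{0,1\}$ indicates the experimental arm. The \emph{record} $X$ is a c\`adl\`ag path in a Euclidean space, indexed by in-study time $u\in[0,\tau]$. We write $X^s$ for the path stopped at $s$. The arrival time is independent of $(x,X)$. Its distribution and the allocation probabilities $\pi_0,\pi_1>0$ are fixed. The distribution of $X$ in each arm is unknown.

The record may contain covariates, progression, toxicity or any other information. It includes the indicators of death and dropout and stops at the first of these events. Let $N$ count the observed death, let $T$ be the minimum of $\tau$ and the time of death or dropout, and put
\[
Y(u)=I(T\ge u),\qquad q_x(u)=P(T\ge u\mid x),\qquad d\Lambda_x(u)=\E[dN(u)\mid x]/q_x(u).
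\]
We always assume that $\Lambda_x$ is continuous, $\Lambda_x(0)=0$ and $q_x(\tau)>0$. Under independent dropout, which may differ between arms, the OS function of arm $x$ is $\exp(-\Lambda_x)$. Distances and convergence of laws refer to the total variation norm for one patient. Otherwise $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $L^2$.

A \emph{follow-up function} $b$ assigns to each arrival time $r$ an observation period $b(r)\in[0,\tau]$. We then observe $O^b=(R,x,X^{b(R)})$ if $b(R)>0$, and nothing otherwise. Put $\cG_b=\sigma(O^b)$. Let $\cF_b$ be generated by $O_1^b,\dots,O_n^b$ and by any external information independent of the trial data. A \emph{plan} is a follow-up function that attains its positive maximum with positive probability. For example, recruitment until $t'$ and a final analysis at $t>t'$ give
\[
a(r)=\min(t-r,\tau_a)\,I(r\le t'),
\]
with a truncation time $\tau_a\le\tau$ that some patients reach.

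Fix an initial plan $a_0$, a finite menu of plans, and calendar times $t_1<\dots<t_K$. At time $t_k$ the available follow-up is
\[
b_k(r)=\min\{a_{k-1}(r),(t_k-r)^+\}.
\]
An \emph{adaptation rule} selects $a_k\ge a_{k-1}$ from the menu as an $\cF_{b_k}$-measurable function. The rule may depend on $n$ and on the true law, and the analyst need not know it. Let $\nu$ be the number of possible sequences $(a_1,\dots,a_k)$, $k\le K$, with $a_k\ne a_{k-1}$.

\section{Adaptive Testing of Hypotheses on OS with Undisclosed Rules}\label{s:test}

\subsection{The Null Hypothesis}

We test
\[
H_0:\ \Lambda_1=\Lambda_0=:\Lambda\quad\text{on }[0,\tau]
\]
at one-sided level $\alpha$, and put $z=\Phi^{-1}(1-\alpha)$. A \emph{null law} is a law that satisfies $H_0$ and has a positive probability of a death under $a_0$. All other features of the record may differ between the arms.

The \emph{contiguous alternatives} to a null law $P$ are the sequences $P_n$ with
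\begin{equation}\label{e:alt}
|dP_n/dP-1|\le c_0/\sqrt n,\qquad \Lambda_{1,n}=\exp(-\gamma/\sqrt n)\,\Lambda_{0,n}
\end{equation}
for constants $c_0$ and $\gamma>0$. For $\gamma=0$ we call them \emph{local null laws}.

\subsection{The Test Statistics}

Under a null law define
\[
M(s)=N(s)-\int_0^sY\,d\Lambda,\qquad e=\frac{\pi_1q_1}{\pi_0q_0+\pi_1q_1},\qquad v=\pi_0q_0e=\pi_1q_1(1-e).
\]
We use two kinds of statistics that are asymptotically centred under every null law.

The first is the log-rank statistic for a plan $b$, shown with its influence function:
\[
L(b)=n^{-1/2}\sum_i\int_0^{b(R_i)}(\bar x^b-x_i)\,dN_i,\qquad \ell_b=\int_0^{b(R)}(e-x)\,dM.
\]
Here $\bar x^b(u)$ is the experimental fraction of the risk set under $b$. We write $\ell_s$ if $b\equiv s$. Since $M$ is a martingale in the filtration of death and dropout,
\begin{equation}\label{e:inc}
\ip{\ell_b}{\ell_{b'}}=\|\ell_b\|^2\qquad\text{for }b\le b'.
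\end{equation}
The \emph{planned test} rejects if $Z_0>z$, where $Z_0$ is $L(a_0)$ with the usual standardization. Its influence function is $\psi_0=\ell_{a_0}/\|\ell_{a_0}\|$.

The second is a \emph{cohort contrast}. Take an arm $x'$, a time $s>0$, a bounded function $f=f(X^s)$, and two sets $A,A'$ of arrival times of positive probability. The contrast is $\sqrt n$ times the difference between the averages of $f$ over the patients of arm $x'$ who arrive in $A$ and in $A'$. Its influence function is
\[
\Bigl(\frac{I(R\in A)}{P(R\in A)}-\frac{I(R\in A')}{P(R\in A')}\Bigr)\frac{I(x=x')}{\pi_{x'}}\bigl(f-\E[f\mid x']\bigr).
\]

A \emph{dictionary} for a plan $a$ is a finite vector $U$ of such statistics that are observable under $a$. This means $b\le a$ in the first case and $a\ge s$ on $A\cup A'$ in the second. Let $\varphi$ be the vector of influence functions, and let $\mu=\ip{\varphi}{\ell_\tau}$. The entry of $\mu$ is $\|\ell_b\|^2$ for $L(b)$ and zero for a contrast. Under \eqref{e:alt}, $U$ has drift $\gamma\mu$.

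Suppose that the interim follow-up is $b$ and that the current test statistic has influence function $\psi$. For $\|\kappa\|=1$ put
\[
\leak(\kappa)=\|\E[\kappa\mid\cG_b]\|,\qquad \gain(\kappa)=-2\ip{\psi}{\kappa}\ip{\kappa}{\ell_\tau}.
\]
If $\leak(\kappa)=0$, the reflection $\psi\mapsto\psi-2\ip{\psi}{\kappa}\kappa$ preserves both the variance and the conditional mean given the interim data. It changes the drift by $\gamma\gain(\kappa)$. Our test performs one such reflection for each change of plan.

\subsection{A Multi-Stage Adaptive Test of $H_0$}\label{s:proc}

Fix in advance:
\begin{itemize}
\item a dictionary for each plan and a radius $\bar\beta$;
\item a \emph{pilot sample} $i\le m$, where $m\to\infty$ and $m/n\to0$;
\item for each interim follow-up $b$, nested finite partitions of the range of $O^b$ that together generate $\cG_b$ and have at most $J_n=o(m)$ cells;
\item tolerances $\eta_n\to\eta\in[0,1)$ with $\eta_n\sqrt{m/J_n}\to\infty$.
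\end{itemize}
The pilot is a random subsample used to choose coefficients. Its patients also contribute to all statistics.

Let $\hat\varphi$ be the estimated influence values of the pilot patients. They are obtained by substituting pilot proportions, pilot means and the pooled pilot Nelson--Aalen estimator. Write $\ip{\cdot}{\cdot}_m$ for the empirical inner product on the pilot, and estimate $\mu$ accordingly. Let $\widehat{\leak}(\beta)$ be the empirical norm of $\beta^{\top}\hat\varphi$ after each value has been replaced by the average in its cell.

At the final analysis, start from $Z=Z_0$ and $\hat\psi=\hat\ell_{a_0}/\|\hat\ell_{a_0}\|_m$. For $k=1,\dots,K$, do nothing if $a_k=a_{k-1}$. Otherwise use the dictionary of $a_k$ and the partition for $b_k$, and choose a measurable maximizer $\hat\beta$ of
\[
-2\ip{\hat\psi}{\beta^{\top}\hat\varphi}_m\,\beta^{\top}\hat\mu
\quad\text{over}\quad
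\{0\}\cup\bigl\{\beta:\ |\beta|\le\bar\beta,\ \|\beta^{\top}\hat\varphi\|_m=1,\ \widehat{\leak}(\beta)\le\eta_n\bigr\}.
\]
With $\hat\rho=\ip{\hat\psi}{\hat\beta^{\top}\hat\varphi}_m$, update
\[
Z\leftarrow Z-2\hat\rho\,\hat\beta^{\top}U,\qquad \hat\psi\leftarrow\hat\psi-2\hat\rho\,\hat\beta^{\top}\hat\varphi .
\]
Call the result $Z^*$, and reject $H_0$ if $Z^*>z$. If the plan is never changed, then $Z^*=Z_0$.

\begin{theorem}\label{t:level}
Let $Q_n$ be null laws converging to a null law $P$. For all adaptation rules, all events $B_n\in\cF_{b_1}$ and all $c\in\mathbb R$,
\[
\limsup_{n\to\infty}\bigl|Q_n(Z^*>c,\,B_n)-Q_n(Z_0>c,\,B_n)\bigr|\le\nu\eta .
\]
In particular, if $\eta=0$, the type one error rate tends to $\alpha$ at every null law. The convergence is uniform over all rules and over every compact set of null laws.
\end{theorem}

Because $B_n$ is arbitrary, efficacy and futility bounds at the first interim analysis can be used with their usual group sequential critical values. Compact sets arise, for example, from Markov or semi-Markov illness-death models with bounded equicontinuous intensities.

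\subsection{Power under the Contiguous Alternatives}

Let $K=1$ and $b=b_1$. Consider the menu $\{a_0,a\}$, where $a(R)=\tau$ with positive probability. For a larger menu the results apply plan by plan, with $\tau$ the longest follow-up of the plan concerned.

Fix a null law $P$ and define
\begin{align*}
\cL&=\Bigl\{\textstyle\int_0^\tau w\,(e-x)\,dM:\ w\in L^2(\Lambda)\Bigr\},\\
\cN&=\{h(x,X)\in L^2:\ \E[h\mid x]=0,\ h\perp\cL\},\\
\cK&=\{\kappa\in L^2(\cG_a):\ \E[\kappa\mid R,x]=0,\ \kappa\perp\cN,\ \E[\kappa\mid\cG_b]=0\}.
\end{align*}
The space $\cN$ consists of the scores compatible with $H_0$. Thus $\cK$ describes the statistics that stay centred under $H_0$ and cannot be predicted at the interim analysis. With $\Pi$ the orthogonal projection onto $\cK$, put
\begin{equation}\label{e:G}
G=G(P)=\|\Pi\psi_0\|\,\|\Pi\ell_\tau\|-\ip{\Pi\psi_0}{\Pi\ell_\tau}\ \ge0 .
\end{equation}
Write $f^+=\E[f\mid\cG_a]-\E[f\mid\cG_b]$ and $\sigma=\|\psi_0^+\|$. The condition $\sigma>0$ says that the planned statistic is not yet determined at the interim analysis.

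A \emph{competitor} uses the planned test if the plan is kept, and otherwise an arbitrary, possibly randomized, test based on the data of plan $a$. It is \emph{valid at $P$} if its rejection probability is at most $\alpha+o(1)$ for all rules and all local null laws. If $B_n\in\cF_b$ is the event that the plan is changed, put
\[
\pow_n(t)=P_n\bigl(Z_0+\gamma t\,I(B_n)>z\bigr).
\]
The power of the planned test is $\pow_n(0)$.

\begin{theorem}\label{t:power}
The following hold for all contiguous alternatives \eqref{e:alt} and all rules.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma>0$, every competitor valid at $P$ has power at most $\pow_n(G)+o(1)$.
\item Let $\kappa=\beta^{\top}\varphi$ satisfy $\|\kappa\|=1$, $|\beta|<\bar\beta$, and either $\leak(\kappa)<\eta$ or $\leak(\kappa)=0$. Then the test of Section~\ref{s:proc} has power at least $\pow_n(\gain(\kappa))-\eta-o(1)$. Its power is always at least $\pow_n(0)-\eta-o(1)$.
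\item Let $\cP$ be a compact set of null laws. The dictionary, radius and tolerance can be chosen as functions of $n$, given $\cP$, with two properties. The type one error rate tends to $\alpha$ uniformly over all rules and all null laws within distance $n^{-1/4}$ of $\cP$. At every $P\in\cP$ the power is at least $\pow_n(G(P))-o(1)$.
\end{enumerate}
\end{theorem}

The test in (c) is therefore valid and asymptotically uniformly most powerful at every $P\in\cP$ with $\sigma>0$. It does not depend on $\gamma$, on the nuisance part of the alternative, or on the rule.

\section{Adaptive Testing after Recruitment Has Closed}\label{s:closed}

If all patients have entered well before $t_1$, no later data describe the early part of the survival curves. One might then expect $G=0$. However, $H_0$ constrains the entire curves. In a Markov model the past affects the future only through finitely many state frequencies, so most of these constraints can be checked from later data alone.

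\begin{theorem}\label{t:closed}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under the null law $P$, let the record in each arm be a time-homogeneous Markov chain on finitely many states, with independent dropout. Let death be absorbing and eventually certain. Suppose that
\[
P\bigl(b(R)<a_0(R)\bigr)>0\quad\text{and}\quad P\bigl(a_0(R)<a(R)\bigr)>0 .
\]
Then $G>0$. Moreover, some finite dictionary of log-rank statistics spans a unit vector $\kappa$ with $\leak(\kappa)=0$ and $\gain(\kappa)>0$.
\item Let all patients enter at time $0$, without dropout, and let $0<t_1<a_0<a=\tau$. In both arms take an illness-death model with constant positive intensities of progression and of death without progression. Let the intensity of death after progression equal the time since progression. Then $\cK=\{0\}$ and $G=0$.
\end{enumerate}
\end{theorem}

The conditions in (a) say only that planned follow-up remains and that the extension adds follow-up. No new patient is needed. With that dictionary, a sufficiently large radius and $\eta=0$, our test has asymptotic level $\alpha$ at every null law, Markovian or not. At the alternatives to $P$ it is strictly more powerful than the planned test whenever $\liminf P_n(B_n)>0$. Patient-wise separation gains nothing here if recruitment has closed.

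Part (b) shows that some structure is necessary for a gain. In that model, Theorem~\ref{t:power}(a) implies that no valid competitor improves on ignoring all deaths after the planned end.

\section{Adaptive Testing of Hypotheses on OS with Prefixed Rules}\label{s:rule}

\subsection{The Adaptation Rule}

We return to the setting of \citet{SD25}, in which the rule is known. Let it be given by finitely many disjoint events
\[
C_j=\{D_j>0\text{ componentwise}\}
\]
whose union has probability tending to one. On $C_j$ the trial ends with a plan $a^j\ge a_0$. The vector $D_j$ collects statistics from the interim analyses that lead to this plan. Typical components are a log-rank statistic for OS minus a threshold, or $\sqrt n$ times the excess of an estimated PFS difference over a threshold.

Let $Z_j$ be the standardized log-rank statistic for $a^j$, and put $V_j=(Z_0,Z_j)^{\top}$. For $a^j\neq a_0$ we assume $\|\ell_{a^j}\|>\|\ell_{a_0}\|$ and the following condition along the sequence of laws considered.
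\begin{itemize}
\item[(R)] For some deterministic vectors $d_{j,n}$, the vector $(D_j-d_{j,n},V_j)$ is asymptotically normal. Each component has positive limiting variance. The limiting covariance matrix is consistently estimated from the data of plan $a^j$.
\end{itemize}
The vectors $d_{j,n}$ are unknown and need not be bounded. The true PFS effect may thus lie far from a threshold or within $O(n^{-1/2})$ of it.

\subsection{An Adaptive Test of $H_0$}

Let $\hat\Sigma_j$ and $\hat H_j$ estimate the limits of $\operatorname{Cov}(V_j)$ and $\operatorname{Cov}(D_j,V_j)\operatorname{Cov}(V_j)^{-1}$. Holding the data fixed, let $V'\sim N(0,\hat\Sigma_j)$ have law $P'$, and put
\[
E_j=\{D_j+\hat H_j(V'-V_j)>0\}.
\]
On $C_j$ with $a^j\ne a_0$, reject $H_0$ if
\begin{equation}\label{e:sel}
P'(V_2'>Z_j,\ E_j)<P'(V_1'>z,\ E_j).
\end{equation}
In all other cases use the planned test. Both sides of \eqref{e:sel} are bivariate normal probabilities of polygons.

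\begin{theorem}\label{t:rule}
Assume (R).
\begin{enumerate}[label=(\alph*)]
\item Along null laws converging to a null law, the rejection probability tends to $\alpha$.
\item Under \eqref{e:alt}, the lower limit of the difference in power from the planned test is nonnegative. It is positive if, for some $j$ with $a^j\ne a_0$, $\liminf P_n(C_j)>0$ and $Z_0$ has positive conditional variance given $D_j$ in the normal limit.
\end{enumerate}
\end{theorem}

The condition for a strict gain holds in the model of Theorem~\ref{t:closed}(b), for instance when the trial is extended if a PFS statistic at $t_1$ exceeds a threshold that it crosses with nonvanishing probability. Prefixing the rule can therefore make later deaths useful when no valid competitor can profit from them.

\section{Discussion}

Validity of an adaptive OS test requires neither the Markov assumption nor a prefixed rule nor continued recruitment. These assumptions instead determine how much power an extension can bring. For undisclosed rules the answer is \eqref{e:G}. After recruitment has closed, either a homogeneous Markov structure or a prefixed threshold rule suffices for a gain, and without both there may be none.

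Our results are asymptotic, and we have not studied small samples. The pilot sample is convenient for the proof but may converge slowly. The growth rate of the dictionary in Theorem~\ref{t:power}(c) comes from a diagonal argument and is not explicit, whereas Theorems~\ref{t:level}, \ref{t:power}(b) and~\ref{t:rule} concern explicit tests. Optimality is proved for one interim analysis and proportional hazards, among tests that remain valid under all local null laws. We do not claim it for several successive changes of plan.

\appendix
\section*{Appendices}

\section{Technical Lemmas}

We repeatedly use the following bound. For bounded $f$, any $\sigma$-algebra $\cG$, and versions of the conditional expectations bounded by $\|f\|_\infty$,
\begin{equation}\label{e:tv}
\E_P\bigl|\E_Q[f\mid\cG]-\E_P[f\mid\cG]\bigr|\le2\|f\|_\infty\|P-Q\|_{\rm TV}.
\end{equation}
Indeed, if $\varsigma$ is the sign of the difference, the left side equals $(\E_P-\E_Q)[\varsigma(\E_Q[f\mid\cG]-f)]$.

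If null laws $Q_n$ converge to a null law $P$, then $q_x$ and $e$ converge uniformly and $\Lambda$ converges in variation. Hence all our influence functions are uniformly bounded and converge uniformly. Their inner products converge, and so do their leaks, by \eqref{e:tv}.

\begin{lemma}\label{l:exp}
Let $Q_n\to P$ be null laws, and let $\varphi$ denote the influence functions under $Q_n$.
\begin{enumerate}[label=(\roman*)]
\item $U=n^{-1/2}\sum_i\varphi(W_i)+o_P(1)$, and the same holds for $Z_0$ and $\psi_0$.
\item The pilot inner products and $\hat\mu$ converge in probability to their values under $P$. So does $\widehat{\leak}(\beta)$, to $\|\E_P[\beta^{\top}\varphi\mid\cG_b]\|$, uniformly for bounded $\beta$.
\item If $Q_n=P$ and $\E[\beta^{\top}\varphi\mid\cG_b]=0$, then $\widehat{\leak}(\beta)=O_P(\sqrt{J_n/m})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For contrasts, (i) follows from the law of large numbers for the group sizes. In $L(b)$ we may replace $N_i$ by $M_i$, because $\bar x^b-x_i$ sums to zero over the risk set. The remainder in (i) is then a martingale integral with variance
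\[
n^{-1}\int\E\bigl[(\bar x^b(u)-e(u))^2k(u)\bigr]\,d\Lambda(u),
\]
where $k(u)$ is the size of the risk set. Given $k(u)$, the number of experimental patients at risk is binomial with parameter $e(u)$. The variance is therefore at most $\Lambda(\tau)/(4n)$. The usual variance estimator converges to $\|\ell_b\|^2$. This proves (i).

For a plan $b$, the at-risk probability is bounded below on $[0,\max b]$. The Dvoretzky--Kiefer--Wolfowitz inequality for the at-risk fractions and Doob's inequality for $\int(e-x)\,d(\hat\Lambda-\Lambda)$ thus give $\max_{i\le m}|\hat\varphi_i-\varphi(W_i)|=O_P(m^{-1/2})$. The same is clear for contrasts. The inner products now converge by Chebyshev's inequality.

Cell averaging is an orthogonal projection for $\|\cdot\|_m$, so replacing $\hat\varphi$ by $\varphi$ changes $\widehat{\leak}$ by $O_P(m^{-1/2})$. Let $f=\beta^{\top}\varphi$, and let $f_n$ be its conditional expectation given the cell. Given the cell memberships, the residuals $f-f_n$ are independent and centred. Their cell averages therefore have expected squared empirical norm at most $\|f\|_\infty^2J_n/m$. Hence
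\[
\widehat{\leak}(\beta)=\|f_n\|_m+O_P(\sqrt{J_n/m}).
\]
In (iii), $f_n=0$. In general, $\|f_n\|_m\to\|\E_P[f\mid\cG_b]\|$ by Chebyshev's inequality, \eqref{e:tv} and martingale convergence. The convergence is uniform because $\widehat{\leak}(\beta)^2$ is a quadratic form.
\end{proof}

\begin{lemma}\label{l:refl}
Let $Q_n$ be arbitrary laws, and put $S_n(f)=n^{-1/2}\sum_{i>m}(f(W_i)-\E f)$. Let $\psi_n,\kappa_n$ be uniformly bounded and centred, with norms tending to one and $\limsup\|\E[\kappa_n\mid\cG_b]\|\le\eta<1$. Let $\psi_n'=\psi_n-2\rho_n\kappa_n$, where $\rho_n-\ip{\psi_n}{\kappa_n}\to0$. Then
\[
\limsup_{n\to\infty}\ \sup_{c\in\mathbb R,\,B\in\cF_b}\bigl|Q_n(S_n(\psi_n')>c,\,B)-Q_n(S_n(\psi_n)>c,\,B)\bigr|\le\eta .
\]
\end{lemma}

\begin{proof}
We drop the index $n$ from the functions. All sums are asymptotically normal, so perturbations of order $o_P(1)$ are harmless. We may thus assume $\|\psi\|=\|\kappa\|=1$ and $\rho=\ip\psi\kappa$. Let $\kappa^\circ$ be the normalization of $\kappa-\E[\kappa\mid\cG_b]$, and put $\psi^\circ=\psi-2\ip{\psi}{\kappa^\circ}\kappa^\circ$. This function is uniformly bounded and has the same norm and the same conditional mean given $\cG_b$ as $\psi$.

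Given $\cF_b$, the sums $S_n(\psi)$ and $S_n(\psi^\circ)$ have independent terms and a common mean. Their conditional variances have equal expectations, and they differ by $o_P(1)$ by Chebyshev's inequality. For a function $f$ with three bounded derivatives, Lindeberg's replacement argument gives
\[
\E\bigl|\E[f(S_n(\psi))-f(S_n(\psi^\circ))\mid\cF_b]\bigr|\to0,
\]
uniformly over translates of $f$. Both sums are asymptotically standard normal, so smoothing extends this to indicators of half-lines. The supremum in the lemma therefore tends to zero with $\psi^\circ$ in place of $\psi'$.

The angle $\vartheta$ between $\kappa$ and $\kappa^\circ$ satisfies $\sin\vartheta=\leak(\kappa)$. The product of the two reflections is a rotation by $2\vartheta$, so the angle between $\psi'$ and $\psi^\circ$ is at most $2\vartheta\le\pi\leak(\kappa)$. For standard normal variables $\zeta,\zeta'$ with correlation $\cos\omega$, the identity of \citet{P54} gives
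\[
P(\zeta>c\ge\zeta')=\frac1{2\pi}\int_0^\omega\exp\Bigl(-\frac{c^2}{1+\cos t}\Bigr)dt\le\frac{\omega}{2\pi}.
\]
The bivariate central limit theorem, applied along subsequences, completes the proof.
\end{proof}

For a null law and a bounded function $h(x,X)$, put
\[
\theta_x(u)=\E[h\mid x,\text{ death at }u]-\E[h\mid x,\,T\ge u],\qquad w_h=\theta_0-\theta_1 .
\]

\begin{lemma}\label{l:pert}
Let $P$ be a null law. All $O$-terms below are uniform.
\begin{enumerate}[label=(\roman*)]
\item The projection of $h$ onto $\cL$ is $\int_0^\tau w_h(e-x)\,dM$. Bounded functions are dense in $\cN$.
\item Under \eqref{e:alt}, $\delta_n=\sqrt n(dP_n/dP-1)$ satisfies $w_{\delta_n}=\gamma+O(n^{-1/2})$.
\item Let $h_n$ be uniformly bounded, with $\E[h_n\mid x]=0$ and $w_{h_n}=O(n^{-1/2})$. Then there are null laws with densities $1+h_n/\sqrt n+O(1/n)$ with respect to $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
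Conditioning gives $\E[h\int f\,dM\mid x]=\int f\theta_xq_x\,d\Lambda$ for deterministic $f$. Hence
\[
\Bigl\langle h,\int w(e-x)\,dM\Bigr\rangle=\int ww_hv\,d\Lambda,\qquad\Bigl\|\int w(e-x)\,dM\Bigr\|^2=\int w^2v\,d\Lambda .
\]
This identifies the projection, which is bounded if $h$ is. To approximate an element of $\cN$, truncate it, centre it within arms, and subtract its projection onto $\cL$.

Under the density $1+h/\sqrt n$, the death hazard of arm $x$ is
\[
\frac{1+n^{-1/2}\E[h\mid x,\text{ death at }u]}{1+n^{-1/2}\E[h\mid x,\,T\ge u]}\,d\Lambda(u)=\bigl(1+n^{-1/2}\theta_x(u)+O(1/n)\bigr)\,d\Lambda(u).
\]
This proves (ii). In (iii), the resulting hazards $\Lambda_x'$ have ratio $k=d\Lambda_0'/d\Lambda_1'=1+O(1/n)$. Multiply the density in arm $1$ by
\[
k(T)^{N(\tau)}\exp\Bigl(-\int_0^T(k-1)\,d\Lambda_1'\Bigr)=1+O(1/n).
\]
This likelihood ratio changes the death hazard to $\Lambda_0'$. It preserves the dropout hazard and the law of the record given $(T,N(\tau))$.
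\end{proof}

\begin{lemma}\label{l:dense}
Suppose that $A_\tau=\{r:a(r)=\tau\}$ has positive probability. The influence functions of the log-rank statistics and contrasts observable under $a$ span a dense subspace of
\[
\mathcal A=\{F\in L^2(\cG_a):\ \E[F\mid R,x]=0,\ F\perp\cN\}.
\]
\end{lemma}

\begin{proof}
These functions belong to $\mathcal A$, since their conditional expectations given $(x,X)$ lie in $\cL$. Let $F\in\mathcal A$ be orthogonal to all of them, and put $h=\E[F\mid x,X,R\in A_\tau]$. Orthogonality to $I(R\in A_\tau)\ell_s$ for all $s$ shows that $h\in\cN$. Orthogonality to the contrasts with $A'=A_\tau$ gives
\[
\E\bigl[(F-h)\,I(R\in A)\,I(x=x')\,f(X^s)\bigr]=0\qquad\text{whenever }A\subset\{a\ge s\}.
\]
The multipliers of $F-h$ in this display form a class closed under products. On $\{a(R)>0\}$ they determine $R$, $x$ and the path before $a(R)$. They also determine $X(a(R))$ if $a(R)$ is an atom of its distribution. Otherwise $X$ is almost surely continuous at $a(R)$, because it has countably many jumps and is independent of $R$. The monotone class theorem yields $F=\E[h\mid\cG_a]$ on $\{a(R)>0\}$. Both sides vanish on the complement. Thus $\|F\|^2=\ip Fh=0$.
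\end{proof}

\begin{lemma}\label{l:geom}
Put $\Psi(g)=\sigma\|g^+\|-\ip{\psi_0^+}{g^+}$.
\begin{enumerate}[label=(\roman*)]
\item Every unit vector of $\cK$ has gain at most $G$. If $G>0$, some unit vector of $\cK$ has gain $G$.
\item $G=\inf\{\Psi(g):\ g\in\ell_\tau+\cN,\ g\text{ bounded}\}$.
\item $G$ is upper semicontinuous on the set of null laws.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p=\Pi\psi_0$ and $d=\Pi\ell_\tau$. For a unit vector $\kappa\in\cK$,
\[
\gain(\kappa)=\ip{p-2\ip p\kappa\kappa}{d}-\ip pd\le\|p\|\|d\|-\ip pd .
\]
If $G>0$, equality holds for $\kappa$ proportional to $p/\|p\|-d/\|d\|$. This proves (i).

Let $\mathcal E$ be the space defined like $\cK$ but without the condition $\kappa\perp\cN$. On functions centred given $(R,x)$, the map $f\mapsto f^+$ is the projection onto $\mathcal E$. Therefore $\{h^+:h\in\cN\}$ is dense in $\mathcal E\ominus\cK$. By Lemma~\ref{l:pert}(i), the functions $g^+$ in (ii) are dense in $d+(\mathcal E\ominus\cK)$. Write $\psi_0^+=p+p'$ and $g^+=d+d'$. The Cauchy--Schwarz inequality gives
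\[
\sigma\|g^+\|\ge\|p\|\|d\|+\|p'\|\|d'\|,
\]
so $\Psi(g)\ge G$. If $p\ne0$, equality holds at $d'=(\|d\|/\|p\|)p'$. If $p=0$, take $d'=tp'$ and let $t\to\infty$. This proves (ii).

For (iii), fix $g$ as in (ii), so that $w_g=1$. Under another null law $Q$, define
\[
g_Q=g-\E_Q[g\mid x]+\int_0^\tau(1-w_g^Q)(e^Q-x)\,dM^Q .
\]
By Lemma~\ref{l:pert}(i), $g_Q$ is admissible in (ii) for $Q$, and it is uniformly bounded for $Q$ near $P$. As $Q\to P$, \eqref{e:tv} gives $w_g^Q\to1$ in $L^2(\Lambda^Q)$. Hence $\|g_Q-g\|_{L^2(Q)}\to0$, and \eqref{e:tv} yields $\Psi_Q(g_Q)\to\Psi_P(g)$. Thus $\limsup G(Q)\le\Psi_P(g)$. Take the infimum over $g$.
\end{proof}

\section{Distributional Properties of the Tests}

\subsection{Proof of Theorem~\ref{t:level}}

For every possible sequence $(a_1,\dots,a_k)$, compute the corresponding statistic from the complete data, whether or not the rule selects that sequence. Its coefficients are bounded and depend only on the pilot. Since $m/n\to0$, Lemma~\ref{l:exp}(i) writes it as $S_n(\psi)+o_P(1)$, where $\psi$ is uniformly bounded and determined by the pilot.

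Consider a sequence with $a_k\ne a_{k-1}$. If $\hat\beta=0$, its statistic equals that of its predecessor. Otherwise put $\kappa=\hat\beta^{\top}\varphi$, and let $\psi$ belong to the predecessor. Lemma~\ref{l:exp}(ii) and induction on $k$ give
\[
\|\psi\|\to1,\qquad\|\kappa\|\to1,\qquad\hat\rho-\ip\psi\kappa\to0,\qquad\|\E[\kappa\mid\cG_{b_k}]\|\le\eta+o_P(1),
\]
with convergence in probability. Along subsequences we may assume almost sure convergence.

Let $B$ be the intersection of $B_n$ with the event that the rule selects this sequence. Then $B\in\cF_{b_k}$. Condition on the complete pilot data, which are independent of the other patients, and apply Lemma~\ref{l:refl}. The $k$th update changes the probability of $\{Z>c\}\cap B$ by at most $\eta+o(1)$. Summing over the $\nu$ sequences telescopes to the asserted bound.

Finally, $Q_n(Z_0>z)\to\alpha$. Uniformity follows because the rules were arbitrary and every sequence in a compact set has a convergent subsequence. \qed

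\subsection{Proof of Theorem~\ref{t:power}}

\textsc{Part (a).} Fix a bounded $g\in\ell_\tau+\cN$. By Lemma~\ref{l:pert}, applied to $h_n=\delta_n-\gamma g$, there are local null laws $Q_n$ with
\[
dP_n/dQ_n=1+\gamma g/\sqrt n+O(1/n).
\]
The laws of the whole sample are mutually contiguous, since their likelihood ratios have bounded second moments.

Let $\chi_n$ be the competitor's test for plan $a$. Consider the rule that changes the plan exactly when $\E_{Q_n}[\chi_n\mid\cF_b]>Q_n(Z_0>z\mid\cF_b)$. Its type one error rate is
\[
Q_n(Z_0>z)+\E_{Q_n}\bigl(\E_{Q_n}[\chi_n\mid\cF_b]-Q_n(Z_0>z\mid\cF_b)\bigr)^+ ,
\]
where the superscript here denotes the positive part. The first term tends to $\alpha$. Validity therefore implies
\begin{equation}\label{e:ce}
\E_{Q_n}[\chi_n\mid\cF_b]\le Q_n(Z_0>z\mid\cF_b)+o_P(1).
\end{equation}

Let $\xi_n$ be the conditional mean, given $\cF_b$, of the linear approximation to $Z_0$ under $Q_n$. This sequence is tight. The conditional likelihood ratio of the data of plan $a$ given $\cF_b$ is
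\[
\mathrm{LR}_n=\prod_i\bigl(1+\gamma g_n(W_i)/\sqrt n\bigr),
\]
where $g_n$ is conditionally centred under $Q_n$ and equals $g^++O(n^{-1/2})$ uniformly. Take logarithms and apply the Lindeberg theorem conditionally. Under $Q_n$, the conditional law of $(Z_0-\xi_n,\log\mathrm{LR}_n)$ converges in probability to
\[
N\left(\begin{pmatrix}0\\-\gamma^2\|g^+\|^2/2\end{pmatrix},
\begin{pmatrix}\sigma^2&\gamma\ip{\psi_0^+}{g^+}\\ \gamma\ip{\psi_0^+}{g^+}&\gamma^2\|g^+\|^2\end{pmatrix}\right).
\]
The right side of \eqref{e:ce} is thus $\Phi((\xi_n-z)/\sigma)+o_P(1)$. For every $k>0$, the Neyman--Pearson inequality reads
\[
\E_{P_n}[\chi_n\mid\cF_b]\le k\,\E_{Q_n}[\chi_n\mid\cF_b]+1-\E_{Q_n}[\min(\mathrm{LR}_n,k)\mid\cF_b].
\]
The last expectation converges uniformly for $k$ in compact sets. Choosing the $k$ that is optimal in the normal limit, we obtain
\[
\E_{P_n}[\chi_n\mid\cF_b]\le\Phi\Bigl(\frac{\xi_n-z}{\sigma}+\gamma\|g^+\|\Bigr)+o_P(1).
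\]
By Le Cam's third lemma \citep[Example~6.7]{vdV98}, $Z_0-\xi_n$ has the conditional limit $N(\gamma\ip{\psi_0^+}{g^+},\sigma^2)$ under $P_n$. The last bound therefore equals $P_n(Z_0+\gamma\Psi(g)>z\mid\cF_b)+o_P(1)$. Integrating over $B_n$ bounds the power by $\pow_n(\Psi(g))+o(1)$. Lemma~\ref{l:geom}(ii) and asymptotic normality of $Z_0$ complete the proof.

\medskip\noindent
\textsc{Part (b).} For use in (c), we allow two generalizations, except in the case $\leak(\kappa)=\eta=0$. The alternatives may be taken relative to null laws $Q_n\to P$, and $\gamma$ may vary in a bounded set. The vector $\kappa$ and its gain still refer to $P$.

By Lemma~\ref{l:exp}(ii) and (iii), the empirical normalization of $\beta$ is feasible with probability tending to one under the null laws. The estimated gain converges uniformly. With $\hat\kappa=\hat\beta^{\top}\varphi$ we thus have
\[
\gain(\hat\kappa)\ge\gain(\kappa)-o_P(1),\qquad\leak(\hat\kappa)\le\eta+o_P(1).
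\]
Since $\beta=0$ is always feasible, also $\gain(\hat\kappa)\ge-o_P(1)$, where the zero vector has zero gain and leak. These statements and the expansions of Lemma~\ref{l:exp} carry over to $P_n$ by contiguity. By \eqref{e:tv}, the leak changes only by $o(1)$ when computed under $P_n$.

The components of $\varphi$ and $\psi_0$ are orthogonal to $\cN$. Lemma~\ref{l:pert}(i) and (ii) therefore give $\sqrt n\,\E_{P_n}\varphi=\gamma\mu+o(1)$, and likewise for $\psi_0$. With $S_n$ centred under $P_n$, the statistic used on $B_n$ and the planned statistic satisfy
\begin{align*}
Z^*&=S_n(\psi_0-2\hat\rho\hat\kappa)+\gamma\ip{\psi_0}{\ell_\tau}+\gamma\gain(\hat\kappa)+o_P(1),\\
Z_0&=S_n(\psi_0)+\gamma\ip{\psi_0}{\ell_\tau}+o_P(1).
\end{align*}
Apply Lemma~\ref{l:refl} under $P_n$, conditionally on the pilot, with $c=z-\gamma\ip{\psi_0}{\ell_\tau}-\gamma\gain(\hat\kappa)$. This proves both bounds.

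\medskip\noindent
\textsc{Part (c).} Fix $j\ge2$ and $P\in\cP$. Since $\cK\subset\mathcal A$, Lemmas~\ref{l:dense} and~\ref{l:geom}(i) provide a finite dictionary and a combination $\kappa$, of norm one or equal to zero, with
\[
\leak(\kappa)<1/j,\qquad\gain(\kappa)>G(P)-j^{-2}.
\]
After renormalization, these inequalities persist for all null laws near $P$. This follows from continuity of leak and gain and from Lemma~\ref{l:geom}(iii). A finite cover of $\cP$ yields one dictionary and one radius that work throughout $\cP$. Use them with tolerance $1/j$.

There is an integer $n_j$ such that, for all $n\ge n_j$ and all rules:
\begin{itemize}
\item the type one error rate is within $2/j$ of $\alpha$ at every null law within distance $n^{-1/4}$ of $\cP$;
\item the power is at least $\pow_n(G(P))-3/j$ for every $P\in\cP$ and every alternative \eqref{e:alt} with $c_0,\gamma\le j$.
\end{itemize}
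Otherwise take a violating sequence whose null laws converge in $\cP$. A violation of the first statement contradicts Theorem~\ref{t:level}. In the second case, upper semicontinuity shows that the gain available at the limit law falls short of $G$ along the sequence by at most $2j^{-2}$, eventually. This costs at most $1/j+o(1)$ in power, since the standard normal density is below $1/2$. Part (b) then gives a contradiction.

Take $n_j$ increasing, and use the $j$th test for $n_j\le n<n_{j+1}$. \qed

\subsection{Proof of Theorem~\ref{t:closed}}

\textsc{Part (a).} The survival functions of the two chains are analytic and agree on $[0,\tau]$. They thus equal a common positive function $S$ on $[0,\infty)$, and $\Lambda=-\log S$ tends to infinity.

Fix $0<s<s'\le\tau$ and a set $A$ of arrival times of positive probability. For a step function $w$ put
\[
\kappa_w=I(R\in A)\int_s^{s'}w\,(e-x)\,dM .
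\]
This is a linear combination of log-rank influence functions. For each living state $j$ that has positive probability at time $s$ in arm $x$, let $S_{xj}(u)$ be the probability of surviving beyond $u$ given that state.

Consider a patient with $R\in A$ who is still observed in state $j$ at time $s$. By the Markov property and independent dropout, the conditional mean of $\kappa_w$ given $(R,x,X^s)$ is a constant multiple of
\[
\int_s^{s'}w\,(e-x)\frac{q_x}{S}\bigl(-S_{xj}'-\Lambda'S_{xj}\bigr)\,du
=\pm\frac1{\pi_x}\int_s^{s'}w\,v\,\Bigl(\frac{S_{xj}}S\Bigr)'du .
\]
For all other patients it is zero. On the other hand,
\[
\ip{\kappa_w}{\ell_\tau}=P(R\in A)\int_s^{s'}w\,v\,\Lambda'\,du .
\]
We claim that some $w$ makes the finitely many conditional means vanish while the last integral does not. If not, the last linear functional is a linear combination of the others. Since $v>0$, this gives
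\[
\Lambda=c+\sum_{x,j}c_{xj}S_{xj}/S
\]
on $(s,s')$, and hence on $(s,\infty)$ by analyticity. But $S_{xj}/S$ is bounded by the reciprocal of the probability of state $j$ at time $s$, whereas $\Lambda$ is unbounded. This proves the claim.

By the first hypothesis and countable additivity, we can choose $A,s,s'$ with $b\le s<s'\le a_0$ on $A$. The claim gives $\kappa_1\in\cK$ with $\ip{\kappa_1}{\ell_\tau}\ne0$. By \eqref{e:inc}, also $\ip{\kappa_1}{\psi_0}\ne0$. By the second hypothesis we can instead arrange $a_0\le s<s'\le a$ on $A$. This gives $\kappa_2\in\cK$ with $\ip{\kappa_2}{\ell_\tau}\ne0$ and $\ip{\kappa_2}{\psi_0}=0$.

The gain of the normalization of $\kappa_1+t\kappa_2$ has the sign of
\[
-\ip{\kappa_1}{\psi_0}\bigl(\ip{\kappa_1}{\ell_\tau}+t\ip{\kappa_2}{\ell_\tau}\bigr),
\]
which is positive for a suitable $t$. Lemma~\ref{l:geom}(i) yields $G>0$.

\medskip\noindent
\textsc{Part (b).} Put $s=t_1$. The OS hazard $\lambda=\Lambda'$ is continuous and positive. Since $R$ is constant and $a=\tau$, every $\kappa\in\cK$ lies in $\cL$. Thus $\kappa=(\pi_1-x)\int_0^\tau w\,dM$ for some square integrable $w$.

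For patients who die before $s$, the value of $\kappa$ is known at the interim analysis and must be zero. Hence $w(t)=\int_0^tw\,d\Lambda$ for almost all $t\le s$. Gronwall's inequality gives $w=0$ on $[0,s]$.

For patients who progressed at time $y<s$ and are alive at $s$, the condition $\E[\kappa\mid\cG_b]=0$ becomes
\[
\int_s^\tau w(u)\,\bigl(u-y-\lambda(u)\bigr)\exp\bigl(-(u-y)^2/2\bigr)\,du=0
\]
for almost all $y\in(0,s)$. Let $f(u)=w(u)\exp(-u^2/2)$ on $(s,\tau]$, and $f=0$ elsewhere. Then
\[
\int f(u)\,(u-\lambda(u)-y)\exp(uy)\,du=0 .
\]
The left side is entire in $y$ and therefore vanishes identically. For imaginary $y$, this says that $f'+(u-\lambda)f=0$ as a distribution on $\mathbb R$. So $f$ has an absolutely continuous version that solves a linear differential equation and vanishes to the left of $s$. It follows that $f=0$, and hence $\kappa=0$. \qed

\subsection{Proof of Theorem~\ref{t:rule}}

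It suffices to compare the two tests on each $C_j$ with $a^j\ne a_0$. We drop the index $j$ from $D$, $V$, $H$, $\Sigma$ and $d_n$. By \eqref{e:inc}, Lemma~\ref{l:exp}(i) and the drift computed in the proof of Theorem~\ref{t:power}(b), the limit of $V$ is normal with
\[
\Sigma=\begin{pmatrix}1&\varrho\\\varrho&1\end{pmatrix},\qquad
\varrho=\frac{\|\ell_{a_0}\|}{\|\ell_{a^j}\|}\in(0,1),\qquad
\E V=\gamma\|\ell_{a^j}\|\begin{pmatrix}\varrho\\1\end{pmatrix}.
\]
Here $\gamma=0$ under the null laws. The likelihood ratio of this limit against $N(0,\Sigma)$ is proportional to $\exp(\gamma\|\ell_{a^j}\|V_2)$.

Pass to a subsequence along which each component of $d_n$ converges in $[-\infty,\infty]$. If a limit is $-\infty$, the probability of $C_j$ tends to zero. Components with limit $+\infty$ impose no constraint in the limit and may be deleted. So assume that $(D,V)$ has a normal limit.

In this limit, $\tilde D=D-HV$ is independent of $V$. Given $\tilde D$, the event $C_j$ says that $V$ lies in the open convex set
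\[
E(\tilde D)=\{y\in\mathbb R^2:\ \tilde D+Hy>0\}.
\]
The right side of \eqref{e:sel} is the null probability of $\{y_1>z\}\cap E(\tilde D)$. The left side is continuous and strictly decreasing in $V_2$ on the projection of $E(\tilde D)$. Ties in \eqref{e:sel} thus have probability zero on $C_j$. The rejection region has the form $\{y_2>c(\tilde D)\}\cap E(\tilde D)$ and has the same null probability as $\{y_1>z\}\cap E(\tilde D)$.

Both sides of \eqref{e:sel} are continuous in $(D,V,H,\Sigma)$ wherever $D>0$. Indeed, a nonzero row of $H$ defines a boundary of Lebesgue measure zero, and a zero row defines a constraint that holds strictly. Each component of $D$ has a continuous limit law. The continuous mapping theorem therefore shows that the rejection probabilities of both tests on $C_j$ converge to their values in the normal limit. For $\gamma=0$ these values agree. Summing over $j$ proves (a).

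For $\gamma>0$, the Neyman--Pearson lemma shows that $\{y_2>c(\tilde D)\}\cap E(\tilde D)$ is most powerful among subsets of $E(\tilde D)$ with its null probability. This gives the weak inequality in (b). The inequality is strict if, with positive probability, the line $y_1=z$ meets $E(\tilde D)$, because the two regions then differ on a set of positive measure.

Under the stated conditions, the support of the normal limit contains a point $(D^*,V^*)$ with $D^*>0$ and $V_1^*=z$. For all $\tilde D$ near $D^*-HV^*$, the set $E(\tilde D)$ contains $V^*$. This event has positive probability, which completes the proof. \qed

\end{document}
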